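# Nonexpansive Systems on $\mathbb R^n$ with Fewer than $n/2$ Control Parameters are Generically Conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a control $u$ range over a compact subset of a $k$-dimensional manifold, and let it produce a drift $\dot x=\mu(u)\in\mathbb R^n$, where $\mu$ is smooth and does not depend on the state. We study the well-formed systems obtained from a possibly discontinuous feedback defined on all of $\mathbb R^n$. We prove that if $n\ge 2k+1$, then for a generic $\mu$, every such system that is *nonexpansive* in the Euclidean norm is *conservative*: it follows the negative subgradient flow of a convex function. Likewise, every monotone map from $\mathbb R^n$ into the set of drifts is cyclically monotone. The case $k=0$ is the known theorem on piecewise constant systems. For $k\ge2$ the phenomenon is global, and the corresponding statement on a ball is false. We derive the result from a geometric criterion that also applies to explicit drift sets, such as the real rank-one orthogonal projectors. The generic statement fails for $n=k+1\ge3$, and we leave the range $k+2\le n\le 2k$ open.

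## 1. Introduction

This paper concerns systems in $\mathbb R^n$ whose velocity is selected, as a function of the state, from a fixed set $S=\{\mu(u)\mid u\in U_0\}$ of drifts, with time-sharing where the selection is discontinuous. A fluid model of $n$ queues whose service rates depend on $k$ adjustable parameters is an example. One familiar feedback chooses a control that maximizes $-\langle\mu(u),x\rangle+b(u)$, as in the Max-Weight policy [18]. The resulting system is the negative subgradient flow of a convex function, so distances between its trajectories never increase. We ask when these are the *only* nonexpansive feedbacks.

Sharifnassab, Tsitsiklis, and Golestani [17] proved that this is the case when $S$ is finite. They stressed the role of finiteness, and asked about countable drift sets and about convex state spaces. A parallel line of work exists in mechanism design, where implementable allocation rules are selections of subdifferentials [13]. Saks and Yu [15] had shown that a monotone map with finite range on a convex domain is such a selection. Ashlagi et al. [4] and Kushnir and Lokutsievskiy [10] studied other domains, again with finite range. For infinite ranges, Archer and Kleinberg [3] characterized implementability by adding a curl-free hypothesis to monotonicity.

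Such a hypothesis appears unavoidable once the controls have two continuous degrees of freedom. Indeed, *every* smooth surface contains the values of a nonexpansive vector field on a ball with nonzero curl (Proposition 2.7).

Our main result is that the curl nevertheless vanishes if the system is defined on all of $\mathbb R^n$, the control set is compact and $k$-dimensional with $n\ge2k+1$, and the smooth map $\mu$ is generic. Genericity is imposed only on $\mu$. The conclusion then holds for all well-formed nonexpansive systems with these drifts, with no regularity assumption on their switching sets. To our knowledge, this is the first result in which monotonicity alone forces a potential for drift manifolds of arbitrarily large dimension.

The mechanism is as follows. Curl propagates along the flat sets on which the drift is constant. On a ball, these sets can carry it out through the boundary. On $\mathbb R^n$ they have to end, and the curl must cross a discontinuity, passing from one drift to another. This obeys a refraction law: two tangent planes of $S$ and the chord between their base points lie in a common three-dimensional space. The law leads to a differential system that is overdetermined when $n\ge2k+1$.

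Section 2 contains the definitions and statements. Section 3 gives the proofs through a sequence of lemmas, which are established in the appendices. Section 4 comments on the results and lists open problems.

## 2. Definitions and Main Results

### 2.1. Definitions

"Smooth" means $C^\infty$, and submanifolds are smooth, embedded, and without boundary. A smooth function is *flat* at a point if it vanishes there together with all its derivatives. We use the framework of [17].

**Definition 2.1 (Systems).** A *system* is a set-valued map $F:\mathbb R^n\to2^{\mathbb R^n}$. Its *trajectories* are the locally absolutely continuous functions on $[0,\infty)$ with $\dot x(t)\in F(x(t))$ almost everywhere. We say that $F$

- a) is *well-formed* if it is upper semicontinuous, has nonempty compact convex values, and grows at most linearly;
- b) is *nonexpansive* if the Euclidean distance between two trajectories never increases;
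- c) has *drifts in* $S$ if $F(x)\cap S\ne\emptyset$ for all $x$;
- d) is *conservative* if there is a convex $\Phi:\mathbb R^n\to\mathbb R$ such that $-\partial\Phi(x)\subseteq F(x)$ for all $x$, and $-\partial\Phi$ and $F$ have the same trajectories.

The finite-partition systems of [17] are those with drifts in a finite set.

**Definition 2.2 (Rigid Sets).** A map $f$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. A closed set $S\subseteq\mathbb R^n$ is *rigid* if for every monotone $f:\mathbb R^n\to S$ there is a convex $\Phi:\mathbb R^n\to\mathbb R$ with $f(x)\in\partial\Phi(x)$ for all $x$. Equivalently, every such $f$ is cyclically monotone [14, Theorem 24.8].

We next describe the two possible obstructions to rigidity in a submanifold $M\subseteq\mathbb R^n$.

**Definition 2.3 (Flat Lines).** $M$ has a *flat line* if there are $q\in M$ and $\kappa\neq0$ such that $\operatorname{dist}(q+t\kappa,M)=O(|t|^N)$ as $t\to0$, for every $N$.

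If $M$ is the zero set of a submersion $h$ near $q$, this says that $t\mapsto h(q+t\kappa)$ is flat at $0$.

**Definition 2.4 (Coupled Strips).** A *strip* is a smooth curve $q(t)\in M$, defined near $t=0$, together with a smooth field $v(t)\in T_{q(t)}M$. Two strips $(q_0,v_0)$ and $(q_1,v_1)$ are *coupled* if:

- a) for each $i=0,1$, the vectors $\dot q_i,\ v_i,\ q_1-q_0$ are linearly independent at $t=0$;
- b) for some smooth $3\times2$ matrix $C(t)$, the following $n\times2$ matrix is flat at $t=0$:
$$[\,\dot q_1\ \ \ v_1\,]-[\,\dot q_0\ \ \ v_0\ \ \ q_1-q_0\,]\,C. \tag{2.1}$$

For distinct $q_0,q_1\in M$, we write $\ell=\mathbb R(q_1-q_0)$ and
$$V=V(q_0,q_1)=(T_{q_0}M+\ell)\cap(T_{q_1}M+\ell).$$
For coupled strips, the two triples in (a) span the same space at $t=0$. Hence $M$ has no coupled strips if
$$\dim V(q_0,q_1)\le2\qquad\text{for all distinct }q_0,q_1\in M. \tag{2.2}$$

### 2.2. Main Results

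As in [16], we express genericity through almost every polynomial perturbation.

**Theorem 2.5.** *Let $U\subseteq\mathbb R^d$ be a $k$-dimensional submanifold, let $U_0\subseteq U$ be compact, and let $\mu:U\to\mathbb R^n$ be smooth, with $n\ge2k+1$. For Lebesgue almost every polynomial map $\theta:\mathbb R^d\to\mathbb R^n$ of degree at most $4k+3$, the set $S=(\mu+\theta)(U_0)$ has the following properties.*

- *a) $S$ is rigid.*
- *b) Every well-formed nonexpansive system on $\mathbb R^n$ with drifts in $S$ is conservative, with a potential of the form*
$$\Phi(x)=\max_{v\in S}\big(-\langle v,x\rangle+b(v)\big),\qquad b:S\to[-\infty,\infty). \tag{2.3}$$

This follows from a criterion that involves no genericity.

**Theorem 2.6.** *Let $M\subseteq\mathbb R^n$ be a submanifold with no flat line and no coupled strips. Then every closed subset $S$ of $\mathbb R^n$ contained in $M$ has properties (a) and (b) of Theorem 2.5.*

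Here are three sets to which the criterion applies.

*Finite sets.* In this case $V=\ell$, and we recover the existence of the piecewise linear potential of [17].

*The complex parabola* $\{(\zeta,\zeta^2)\}\subset\mathbb C^2=\mathbb R^4$. Its defining polynomial vanishes identically on no real line. Its tangent planes at distinct points span $\mathbb R^4$, so $\dim V\le3+3-4=2$.

*The real projectors* $\{uu^T\mid u\in\mathbb R^d,\ \|u\|=1\}$, in the Euclidean space of symmetric matrices. This set lies on a sphere, so it has no flat line. Let $u_0,u_1$ be independent unit vectors. An element $Z$ of the corresponding $V$ equals $u_iw_i^T+w_iu_i^T$ modulo $\ell$, with $w_i\perp u_i$, for both $i=0$ and $i=1$. If $y\perp u_0,u_1$, then $Zy$ is a multiple of both $u_0$ and $u_1$, and is therefore zero. Thus $Z$ is a traceless symmetric matrix supported on a fixed plane, and (2.2) holds.

The next result marks the limits of the two theorems.

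**Proposition 2.7.** *Let $M\subseteq\mathbb R^n$ be a submanifold of dimension $k\ge2$.*

- *a) There is a smooth vector field on a ball, with values in $M$, that is nonexpansive and is not a gradient.*
- *b) Suppose that $n=k+1$ and that the second fundamental form of $M$ is definite at a point $q$. Let $S$ be a closed set containing a neighbourhood of $q$ in $M$. Then some well-formed nonexpansive system on $\mathbb R^n$ with drifts in $S$ is not conservative, and $S$ is not rigid.*

The proof is in Appendix F. Definiteness persists under small perturbations, so Theorem 2.5 does not extend to $n=k+1\ge3$.

Part (b) also shows that a round sphere in $\mathbb R^3$ is not rigid. By composing with an orthogonal projection, the same holds for every closed subset of $\mathbb R^n$ that contains a round two-sphere. Thus genericity cannot be omitted, and the constant 2 in (2.2) cannot be replaced by 3. In particular, the *complex* rank-one orthogonal projectors on $\mathbb C^d$, $d\ge 2$, which contain such a sphere, are not rigid.

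## 3. Proofs of Theorems 2.5 and 2.6

### 3.1. Rigid drift sets give conservative systems

In both theorems, property (b) follows from property (a).

**Lemma 3.1.** *If $S$ is closed and rigid, then every well-formed nonexpansive system with drifts in $S$ is conservative, with a potential of the form (2.3).*

The proof is in Appendix A.

### 3.2. The curl propagates along level sets

Let $f:\mathbb R^n\to S$ be monotone, and let $G$ be a maximal monotone extension of $f$. Each $G(x)$ meets $S$. It is also bounded, since $\langle p,e\rangle\le\langle f(x+e),e\rangle$ for $p\in G(x)$ and all $e$.

Following Minty [11], and the geometric viewpoint of [2], we parametrize the graph of $G$ by $z\mapsto(X(z),P(z))$, where
$$X=(I+G)^{-1},\qquad P=I-X.$$
Both maps are defined on $\mathbb R^n$, monotone, and 1-Lipschitz. Their level sets, $x+G(x)$ and $p+G^{-1}(p)$, are closed and convex. At points of differentiability we define the *curl*
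$$\omega=\sum_a dP_a\wedge dz_a=-\sum_a dX_a\wedge dz_a.$$
Equivalently,
$$\omega(v,w)=\langle DP\,v,DX\,w\rangle-\langle DP\,w,DX\,v\rangle. \tag{3.1}$$

If $\omega=0$ almost everywhere, then $X$ is the gradient of a convex function and is 1-Lipschitz. By Moreau's characterization [12], every such map equals $(I+\partial\Phi)^{-1}$ for a closed proper convex $\Phi$. Then $G=\partial\Phi$, and $\Phi$ is finite because $G$ has nonempty values. *To prove rigidity, it therefore suffices to show that $\omega=0$ almost everywhere.*

We will repeatedly use an elementary fact. Suppose that a matrix $A$ satisfies $\langle Av,v\rangle\ge0$ for all $v$. Then $\langle Av,v\rangle=0$ implies $(A+A^T)v=0$, and consequently
$$\ker A=\ker A^T=(\operatorname{Im}A)^\perp. \tag{3.2}$$
This applies to $DX$ and $DP$. In particular, $\omega(v,\cdot)=0$ whenever $v$ lies in the kernel of either matrix.

**Lemma 3.2 (Propagation).** *Let $Y$ be either $X$ or $P$, and let $W$ be an open set on which $\omega$ is not almost everywhere zero. Let $r$ be the largest integer for which*
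$$B=\{z\in W\mid \omega(z)\ne0,\ \operatorname{rank}DY(z)=r\}$$
*has positive measure. Then $r\ge2$, and for almost every $z\in B$, the map $Y$ is constant on the connected component of $W\cap(z+\ker DY(z))$ that contains $z$.*

The proof, in Appendix B, adapts the constancy theorem for currents [6]. The statement resembles the completeness of rulings in the Hartman–Nirenberg cylinder theorem [9]. Here, however, $Y$ is only Lipschitz, and its rank is maximal only among points with nonzero curl.

### 3.3. Nonzero curl produces coupled strips

We now prove Theorem 2.6. Suppose that $\omega$ is not almost everywhere zero. A smooth function of one variable is flat at any accumulation point of its zeros. Since $M$ has no flat line and $S$ is closed, every line meets $S$ in a discrete set. We apply Lemma 3.2 twice.

**First application: $Y=P$ and $W=\mathbb R^n$.** Choose $z\in B$ for which $P$ is constant on $z+L$, where $L=\ker DP(z)$. Then $P(z)\in G(X(z)+v)$ for all $v\in L$, so
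$$\langle P(z')-P(z),\,X(z')-X(z)-v\rangle\ge0,\qquad z'\in\mathbb R^n,\ v\in L.$$
It follows that $P$ takes values in the $r$-dimensional affine space $P(z)+L^\perp$. By Fubini's theorem, $S$ meets this space in a set of zero $r$-dimensional measure. The coarea formula then shows that $\operatorname{rank}DP<r$ almost everywhere on $P^{-1}(S)$. Therefore $P\notin S$ almost everywhere on $B$.

**Second application: $Y=X$ and $W=\{z\mid P(z)\notin S\}$.** This set is open, and we have just shown that it carries nonzero curl. From now on, $B$ denotes the set produced by this second application, with the exceptional null set removed.

For $z\in B$, let $K(z)=\ker DX(z)$. The convex set $G(X(z))$ contains $P(z)\notin S$ as well as a point of $S$. Hence $X$ is constant on a segment starting at $z$, and $K(z)\ne\{0\}$.

Take a nonzero $\kappa\in K(z)$, and let $(s_0,s_1)$ be the largest interval around $0$ on which $z+s\kappa\in W$. On this interval $X(z+s\kappa)=X(z)$, so
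$$P(z+s\kappa)=P(z)+s\kappa\in G(X(z)). \tag{3.3}$$
Since $G(X(z))$ is compact, the interval is bounded, and its endpoints give two distinct drifts:
$$q_i=P(z)+s_i\kappa\in S\cap G(X(z)),\qquad i=0,1. \tag{3.4}$$

Thus the curl is present on chords of $S$. The next lemma transfers it to both ends of these chords.

**Lemma 3.3 (Refraction).** *There are a set $B'\subseteq B$ of positive measure and locally Lipschitz maps $q_0,q_1:\mathbb R^n\to\mathbb R^n$, differentiable on $B'$, such that at every $z\in B'$:*

- *a) $q_0$ and $q_1$ are distinct points of $S$, and $\dim V(q_0,q_1)\ge3$;*
- *b) there is a vector $v$ for which both $Dq_0\,v$ and $Dq_1\,v$ lie in $V(q_0,q_1)\setminus\ell$.*

The proof is in Appendix C. Part (a) already contradicts (2.2). For the general criterion, we need to extract smooth curves from a Lipschitz family whose parameter set $B'$ may be totally disconnected.

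**Lemma 3.4.** *If maps as in Lemma 3.3 exist, then $M$ has coupled strips.*

The proof is in Appendix D. Since $M$ has no coupled strips, we conclude that $\omega=0$ almost everywhere. Hence $S$ is rigid, and Lemma 3.1 finishes the proof of Theorem 2.6. ∎

### 3.4. Generic drift manifolds satisfy the criterion

In the setting of Theorem 2.5, let $U'$ be a relatively compact open neighbourhood of $U_0$ in $U$.

**Lemma 3.5 (Genericity).** *For almost every $\theta$ of degree at most $4k+3$, the map $\mu+\theta$ embeds $U'$, and its image has no flat line and no coupled strips.*

The proof is in Appendix E, and is the only place where $n\ge2k+1$ is used. Applying Theorem 2.6 to $M=(\mu+\theta)(U')$ proves Theorem 2.5. ∎

## 4. Discussion

### 4.1. Our Results

For a generic smooth compact family of drifts with fewer than $n/2$ parameters, a well-formed feedback that is nonexpansive on $\mathbb R^n$ must be a Max-Weight rule with offsets. The only design freedom is the function $b$ in (2.3). In the language of mechanism design, weak monotonicity implies implementability for these outcome sets, provided that valuations are linear and the type space is all of $\mathbb R^n$.

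The finite case and the case $k\ge2$ hold for different reasons. In [17], a local conservation law holds wherever regions meet, and it is then integrated along paths. For $k\ge2$, Proposition 2.7(a) rules out any such local law. In particular, although the finite theorem remains true on convex state spaces [15], its extension to generic drift manifolds does not.

### 4.2. Open Problems

- a) What is the least $n$ for which a generic $k$-dimensional drift set is rigid? For $k\ge2$, our results do not decide the range $k+2\le n\le2k$. The first open case is that of surfaces in $\mathbb R^4$, where the complex parabola shows that rigid examples exist.
- b) In the absence of flat lines, coupled strips are necessary for nonconservative behaviour. Which additional global conditions make them sufficient?
- c) On which unbounded convex state spaces does Theorem 2.5 remain valid?

## Appendix A. Proof of Lemma 3.1

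We use two standard facts about an upper semicontinuous map with nonempty compact convex values. First, its differential inclusion has local solutions, which extend globally under linear growth [5, Chapter 2]. Second, it is lower semicontinuous at every point of a dense set [7]. Let $R$ be this dense set for $F$.

Take $x\in R$, $v\in F(x)$, and $\epsilon>0$. The intersection of $F(\cdot)$ with the closed $\epsilon$-ball around $v$ is nonempty near $x$, and the local existence theorem applies to it. Hence $F$ has a trajectory with $\|x(t)-x-tv\|\le\epsilon t$ for small $t$. Choose a similar trajectory for $y\in R$ and $w\in F(y)$. Then
$$0\ge\|x(t)-y(t)\|^2-\|x-y\|^2\ge2t\big(\langle x-y,v-w\rangle-2\epsilon\|x-y\|\big).$$
Letting $\epsilon\to0$ gives $\langle x-y,v-w\rangle\le0$.

For arbitrary $x$, choose $x_j\to x$ in $R$ and $v_j\in F(x_j)\cap S$, and let $-f(x)$ be a limit point of $(v_j)$. Then $f$ is monotone and $-f(x)\in F(x)\cap S$. Rigidity, applied to $x\mapsto-f(-x)$, yields a convex $\Phi$ with $f(x)\in\partial\Phi(x)$ for all $x$.

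The set $\partial\Phi(x)$ is the convex hull of the limits of gradients at nearby points of differentiability [14, Theorem 25.6]. These gradients are values of $f$, so $-\partial\Phi(x)\subseteq F(x)$. The well-formed system $-\partial\Phi$ has a trajectory from every initial state, and this is also a trajectory of $F$. Since nonexpansiveness implies uniqueness, the two systems have the same trajectories.

Finally, $\Phi(x)\ge\langle p,x\rangle-\Phi^*(p)$ for all $p$, with equality at $p=f(x)\in-S$, where $\Phi^*$ is the convex conjugate. This gives (2.3) with $b(v)=-\Phi^*(-v)$. ∎

## Appendix B. Proof of Lemma 3.2

At a point of differentiability, the forms $\omega$ and $dY_a$ descend to the quotient $\mathbb R^n/\ker DY$, and the $dY_a$ span its dual. Thus $r\ge2$. If $r=n$ there is nothing more to prove, so assume that $r<n$.

Fix indices $a_1,\dots,a_{r-2}$, and consider the bounded $r$-form
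$$\eta=\omega\wedge dY_{a_1}\wedge\dots\wedge dY_{a_{r-2}}.$$
At each point of $B$, some choice of indices makes $\eta$ nonzero. It therefore suffices to prove the conclusion at almost every point of $W$ where $\eta\ne0$. By the maximality of $r$, the following hold almost everywhere in $W$:

- (i) $\eta\wedge dY_a=0$ for all $a$;
- (ii) if $\eta\ne0$, then $\operatorname{rank}DY=r$, and a covector $\alpha$ satisfies $\eta\wedge\alpha=0$ exactly when it vanishes on $\ker DY$.

The form $\eta$ is a sum of wedge products of differentials of Lipschitz functions. Mollification and Stokes' theorem give $\int\eta\wedge d\psi=0$ for every compactly supported Lipschitz $(n-r-1)$-form $\psi$. Replacing $\psi$ by $\chi(Y)\psi$ and using (i), we obtain
$$\int\chi(Y)\,\eta\wedge d\psi=0 \tag{B.1}$$
for all smooth $\chi$ and all smooth $\psi$ compactly supported in $W$.

Disintegrate Lebesgue measure along $Y$, writing it as $\int\nu_y\,d\sigma(y)$, where $\nu_y$ is a locally finite measure carried by the closed convex set $C_y=Y^{-1}(y)$. We identify $n$-forms with their scalar coefficients. Apply (B.1) to a countable family of forms $\psi$ that is $C^1$-dense on each member of a compact exhaustion of $W$. Since $\chi$ is arbitrary, for $\sigma$-almost every $y$ we have
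$$\int(\eta\wedge d\psi)\,d\nu_y=0\qquad\text{for all smooth }\psi\text{ compactly supported in }W. \tag{B.2}$$
For $\sigma$-almost every $y$, property (ii) also holds $\nu_y$-almost everywhere in $W$.

Fix such a $y$ for which $\eta$ is not $\nu_y$-almost everywhere zero in $W$. Let $A$ be the affine hull of $C_y$, and let $L$ be its direction space. If an affine function $h$ vanishes on $A$, then (B.2), applied to $h\psi$, gives $\eta\wedge dh=0$ at $\nu_y$-almost every point of $W$. By (ii), $\ker DY(z)\subseteq L$ at $\nu_y$-almost every $z\in W$ with $\eta(z)\ne0$. The reverse inclusion holds because $Y$ is constant on the convex set $C_y$, which contains $z$. Thus $\ker DY(z)=L$.

Consequently $\eta=g\eta_0$ at $\nu_y$-almost every point of $W$, where $g$ is a scalar function and $\eta_0$ is a fixed nonzero $r$-form with kernel $L$. Equation (B.2) now says that the distributional derivatives of $g\nu_y$ along $L$ vanish in $A\cap W$. On each component of $A\cap W$, the measure $g\nu_y$ is therefore a constant multiple of Lebesgue measure on $A$.

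If this constant is nonzero, the component lies in the closed set $C_y$, so $Y$ is constant on it. On the remaining components, of which there are countably many, $\eta=0$ holds $\nu_y$-almost everywhere. This proves the conclusion at $\nu_y$-almost every point of $W$ where $\eta\ne0$.

The set where the conclusion fails is Borel, because failure is detected by a polygonal path whose steps are projections of rational vectors onto $\ker DY(z)$. Integrating over $y$ finishes the proof. ∎

## Appendix C. Proof of Lemma 3.3

We will replace $B$ finitely many times by a Borel subset of positive measure, without renaming it.

First arrange that $B$ lies at distance greater than some $\delta>0$ from the complement of $W$. By (3.3), $P(z)\pm\delta\kappa\in G(X(z))$ for every $z\in B$ and every unit vector $\kappa\in K(z)$. Comparing with $P(z')\in G(X(z'))$, and using monotonicity and the Lipschitz bounds, we get
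$$|\langle\kappa,X(z')-X(z)\rangle|\le\delta^{-1}\|\kappa\|\,\|z'-z\|^2,\qquad z\in B,\ \kappa\in K(z),\ z'\in\mathbb R^n. \tag{C.1}$$

**Step 1: The kernels can be taken Lipschitz.** This step is in the spirit of the second-order regularity of singular sets of convex functions [1]. Let $\Pi(z)$ be the orthogonal projection onto $K(z)$. Fix $z\in B$, let $z'\in B$, and put $\rho=\|z'-z\|$. For a unit vector $\kappa'\in K(z')$, let $h=\kappa'-\Pi(z)\kappa'$. Applying (C.1) twice at $z'$ and once at $z$ gives
$$|\langle h,X(z+\rho v)-X(z)\rangle|\le6\rho^2/\delta,\qquad\|v\|\le1.$$

By (3.2), $h\in\operatorname{Im}DX(z)$. If $h\ne0$, we can choose $\|v\|\le1$ with $DX(z)v=ch/\|h\|$, where $c$ is the least nonzero singular value of $DX(z)$. For $\rho$ below a threshold depending only on $z$, the left side is then at least $c\rho\|h\|/2$. Since $K(z)$ and $K(z')$ have the same dimension, it follows that
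$$\|\Pi(z')-\Pi(z)\|\le12\rho/(c\delta).$$
As $\Pi$ is bounded, $B$ is the union over integers $N$ of the sets
$$\{z\in B\mid\|\Pi(z')-\Pi(z)\|\le N\|z'-z\|\text{ for all }z'\in B\}.$$
We may therefore assume that $\Pi$ is Lipschitz on $B$. We may also assume that $\kappa(z)=\Pi(z)e$ is nonzero on $B$, for a fixed coordinate vector $e$.

**Step 2: The endpoints can be taken Lipschitz.** Define $s_i(z)$ and $q_i(z)$ by (3.4), using $\kappa(z)$. These are Borel functions, since the $s_i$ are exit times from an open set.

Cover $M$ by countably many open sets in which it is the zero set of a submersion $h$. The function $s\mapsto h(P(z)+s\kappa(z))$ vanishes at $s_i(z)$ but is not flat there. Hence, for some component $h_a$ and some $j\ge0$, the function
$$g(p,\kappa,s)=\partial_s^j\,h_a(p+s\kappa)$$
satisfies $g=0$ and $\partial_sg\ne0$ at $(P(z),\kappa(z),s_i(z))$. By the implicit function theorem, all these triples lie on countably many graphs of Lipschitz functions of $(p,\kappa)$. After shrinking $B$, both $s_0$ and $s_1$ are Lipschitz on $B$.

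Extend $\Pi$, $s_0$, $s_1$ to Lipschitz functions on $\mathbb R^n$, and set $\kappa=\Pi e$ and $q_i=P+s_i\kappa$. Let $B'$ consist of the density points of $B$, lying in $B$, at which all these functions are differentiable. Identities valid on $B$ can be differentiated at such points. Fix $z\in B'$, and write $K=K(z)$ and
$$Q_i=Dq_i(z)=DP+s_i\,D\kappa+\kappa\,ds_i.$$
Since $q_i\in M\cap G(X)$ on $B$, we have
$$\operatorname{Im}Q_i\subseteq T_{q_i}M,\qquad\langle Q_iv,DX\,v\rangle\ge0\quad\text{for all }v. \tag{C.2}$$

**Step 3: Both endpoints have curl $\omega$.** Let $\tilde\kappa=\Pi\tilde e$ for any fixed vector $\tilde e$. We claim that
$$\langle D\tilde\kappa\,v,DX\,w\rangle=\langle D\tilde\kappa\,w,DX\,v\rangle\qquad\text{for all }v,w. \tag{C.3}$$
Let $\gamma(t)=v\cos t+w\sin t$ and $\gamma_j=\gamma(2\pi j/N)$. Since $z$ is a density point, there are points $z_j=z+\rho\gamma_j+o(\rho)$ in $B$ with $z_N=z_0$. The increments $X(z_{j+1})-X(z_j)$ sum to zero, so (C.1) gives
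$$\Big|\sum_{j=0}^{N-1}\langle\tilde\kappa(z_j)-\tilde\kappa(z),\,X(z_{j+1})-X(z_j)\rangle\Big|\le\frac{\|\tilde e\|}{\delta}\sum_{j=0}^{N-1}\|z_{j+1}-z_j\|^2.$$
Divide by $\rho^2$ and let $\rho\to0$. The right side becomes $O(1/N)$. Letting $N\to\infty$ gives $\int_0^{2\pi}\langle D\tilde\kappa\,\gamma,DX\,\dot\gamma\rangle\,dt=0$, which is (C.3).

Because $\kappa\perp\operatorname{Im}DX$, equations (3.1) and (C.3) imply
$$\langle Q_iv,DX\,w\rangle-\langle Q_iw,DX\,v\rangle=\omega(v,w),\qquad i=0,1. \tag{C.4}$$

**Step 4: $K\subseteq V$.** Let $v\in K$, and let $\Pi'$ be the derivative of $\Pi$ in direction $v$. By (C.3), $\Pi'\tilde e\perp\operatorname{Im}DX$ for every $\tilde e$, so $\Pi'=\Pi\Pi'$. Differentiating $\Pi^2=\Pi$ now gives $\Pi'\Pi=0$. Both matrices are symmetric, so $\Pi\Pi'=0$, and hence $\Pi'=0$.

Thus $D\kappa\,v=0$. Since $DP\,v=v$ and $\ell=\mathbb R\kappa$, we obtain $Q_iv\in v+\ell$. By (C.2),
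$$T_{q_i}M+\ell=T_{q_i}M+K,\qquad i=0,1. \tag{C.5}$$

**Step 5: Conclusion.** By (3.2), $DX$ restricts to an automorphism of $K^\perp$. Let $J$ be its inverse, and define
$$A_i=(I-\Pi)\,Q_i\,J:K^\perp\to K^\perp,\qquad R_i=\operatorname{Im}A_i.$$
By (C.2), $\langle A_ia,a\rangle\ge0$ for all $a$. By (C.4), the matrices $A_0-A_0^T$ and $A_1-A_1^T$ are equal. Their common value $\Omega$ is nonzero, because $\omega\ne0$ and $\omega(v,\cdot)=0$ for $v\in K$.

By (3.2), $\operatorname{Im}\Omega\subseteq R_i$. Hence $E=R_0\cap R_1$ has dimension at least 2. By (C.2) and (C.5), $K\oplus E\subseteq V$. This proves part (a).

The requirements $A_0a\in E$ and $A_1a\in E$ impose at most $\dim R_0+\dim R_1-2\dim E$ linear conditions on $a$. This number is smaller than $\dim(R_0+R_1)$, so some nonzero $a\in R_0+R_1$ satisfies both.

Suppose that $A_0a=0$. Then $\Omega a=0$ and $a\perp R_0$. Since $A_1a\in E\subseteq R_0$, we get $\langle A_1a,a\rangle=0$, so $(A_1+A_1^T)a=0$. Together with $\Omega a=0$, this gives $A_1a=0$. But then $a\perp R_0+R_1$, a contradiction. Thus $A_0a\ne0$, and by symmetry $A_1a\neq0$. For $v=Ja$, both vectors $Q_iv$ lie in $(K\oplus E)\setminus K\subseteq V\setminus\ell$. This proves part (b). ∎

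## Appendix D. Proof of Lemma 3.4

We may assume that $B'$ is bounded. Write $q=(q_0,q_1)$. Among the submanifolds $\mathcal N\subseteq M\times M$ for which $B'\cap q^{-1}(\mathcal N)$ has positive measure, choose one of least dimension. Let $\lambda$ be the image under $q$ of Lebesgue measure on this set. By minimality, $\lambda$ vanishes on all submanifolds of $\mathcal N$ of lower dimension.

At density points of $B'\cap q^{-1}(\mathcal N)$, the image of $Dq$ is tangent to $\mathcal N$. Hence there is a Borel set $Z\subseteq\mathcal N$ with $\lambda(Z)>0$ such that, at each $y=(q_0,q_1)\in Z$, we have $q_0\ne q_1$ and $\dim V\ge3$, and some $(\xi_0,\xi_1)\in T_y\mathcal N$ has $\xi_0,\xi_1\in V\setminus\ell$. We work in a chart of $\mathcal N$ with smooth frames for $T_{q_0}M$ and $T_{q_1}M$, and use two observations.

**Claim D.1.** *A smooth function that vanishes on $Z$ is flat at $\lambda$-almost every point of $Z$.*

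*Proof.* A zero at which a scalar function $g$ is not flat belongs to a set $\{\partial^\alpha g=0,\ d(\partial^\alpha g)\ne0\}$, for some multi-index $\alpha$. These countably many sets are hypersurfaces of $\mathcal N$, and are $\lambda$-null. ∎

**Claim D.2.** *Consider a homogeneous linear system with coefficients smooth in $y$, together with an open condition on $y$ and the unknowns. Suppose that at every $y\in Z$ some solution satisfies the open condition. Then there is a smooth function on an open subset of $\mathcal N$ that is such a solution at every point of a subset of $Z$ of positive measure.*

*Proof.* Shrink $Z$ so that the system has constant rank on $Z$. Choose $y^*\in Z$ all of whose neighbourhoods meet $Z$ in positive measure, and choose an admissible solution at $y^*$. Select a maximal set of equations that are independent at $y^*$, and project this solution orthogonally onto their kernel at nearby points $y$. The result is smooth and satisfies the open condition near $y^*$. At nearby points of $Z$, the selected equations imply the others. ∎

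We now make three choices, shrinking $Z$ each time.

First, the requirements $\xi_0\in T_{q_1}M+\ell$ and $\xi_1\in T_{q_0}M+\ell$ are linear once the expansion coefficients are included among the unknowns. Claim D.2 gives a smooth vector field $\xi=(\xi_0,\xi_1)$ tangent to $\mathcal N$, with $\xi_0,\xi_1\in V\setminus\ell$ on $Z$.

Second, we choose a smooth $w(y)\in\mathbb R^n$ such that, on $Z$,
$$V'=\operatorname{span}(\xi_0,\,w,\,q_1-q_0)$$
is a three-dimensional subspace of $V$ containing $\xi_1$. If $\xi_0,\xi_1,q_1-q_0$ are independent on a subset of $Z$ of positive measure, take $w=\xi_1$. Otherwise $\xi_1\in\mathbb R\xi_0+\ell$ almost everywhere on $Z$, and Claim D.2 provides $w\in V\setminus(\mathbb R\xi_0+\ell)$.

Third, since $\ell\subseteq V'\subseteq T_{q_i}M+\ell$, Claim D.2 provides smooth fields $v_i(y)\in T_{q_i}M$ such that $\xi_i,v_i,q_1-q_0$ is a basis of $V'$ on $Z$.

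Let $\Lambda=[\,\xi_0\ \ v_0\ \ q_1-q_0\,]$ and $C=(\Lambda^T\Lambda)^{-1}\Lambda^T[\,\xi_1\ \ v_1\,]$. The matrix $[\,\xi_1\ \ v_1\,]-\Lambda C$ is smooth near $Z$ and vanishes on $Z$. By Claim D.1, it is flat at some $y^*\in Z$. Along the integral curve of $\xi$ through $y^*$ we have $\dot q_i=\xi_i$. The restrictions of $(q_0,v_0)$ and $(q_1,v_1)$ to this curve are therefore coupled strips. ∎

## Appendix E. Proof of Lemma 3.5

Condition (2.2) is a weakening of the total skewness studied in [8]. We exclude coupled strips directly, which allows us to use higher derivatives.

Let $\Theta$ be the space of polynomial maps in the statement, and put $\mu_\theta=\mu+\theta$ and $m=2k+1$. The $m$-jets of an element of $\Theta$ at two distinct points can be prescribed independently. Indeed, let $h$ be an affine function that is $0$ at the first point and $1$ at the second. Multiplying $h^{m+1}$ by polynomials of degree at most $m$ gives a zero jet at the first point and an arbitrary jet at the second, with degree at most $2m+1=4k+3$.

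We use the following counting principle. Let $\mathcal A$ be an $a$-dimensional manifold, and let $\Psi:\Theta\times\mathcal A\to\mathbb R^b$ be smooth, and affine and surjective in $\theta$ for each point of $\mathcal A$. If $b>a$, then $\Psi^{-1}(0)$ is a manifold of dimension less than $\dim\Theta$. Hence $\Psi(\theta,\cdot)$ has no zero for almost every $\theta$. We apply this in countably many charts of $U$.

**Embedding.** A double point of $\mu_\theta$ imposes $n$ equations on $2k$ parameters. So does a nonzero tangent vector in the kernel of $D\mu_\theta$. Since $n>2k$, almost every $\mu_\theta$ is an injective immersion of $U$, and therefore embeds the relatively compact set $U'$.

**Flat lines.** Projecting a flat line onto $M=\mu_\theta(U')$ gives a smooth curve $u(t)$ with $\dot u(0)\ne0$, for which the second and third derivatives of $\mu_\theta(u(t))$ vanish at $0$. These are $2n$ equations, surjective in $\theta$. The parameters are the $4k$ Taylor coefficients of $u$ through order 3. Since $2n>4k$, flat lines are absent for almost every $\theta$.

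**Coupled strips.** These require $k\ge2$. In charts, write $q_i=\mu_\theta(u_i)$ and $v_i=D\mu_\theta(u_i)w_i$. Coupling is preserved by a common change of the parameter $t$. It is also preserved when $v_i$ is replaced by $\alpha v_i+\beta\dot q_i$, with smooth $\alpha,\beta$ and $\alpha(0)\ne0$. After permuting coordinates in each chart, we can therefore assume that
$$\dot u_0=(1,*,\dots,*),\qquad w_i=(0,1,*,\dots,*),$$
and that the first coordinate of $\dot u_1(0)$ is nonzero. The number of free scalar functions in $\dot u_0,\dot u_1,w_0,w_1,C$ is
$$(k-1)+k+2(k-2)+6=4k+1.$$

Take as parameters the two distinct base points, together with the Taylor coefficients of these functions of orders $0,\dots,m-1$. Along with $\theta$, they determine the Taylor coefficients of (2.1) of the same orders, which we take as $\Psi$. Then
$$b=2nm\ \ge\ (4k+1)m+m\ >\ (4k+1)m+2k=a.$$

It remains to check surjectivity. Add to $\theta$ a polynomial $\theta'$ with zero $m$-jet at $u_0(0)$, and put
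$$\phi(t)=\theta'(u_1(t)),\qquad\psi(t)=D\theta'(u_1(t))\,w_1(t).$$
Through order $m-1$, the two columns of (2.1) change by $\dot\phi-c_1\phi$ and $\psi-c_2\phi$, where $(c_1,c_2)$ is the last row of $C$.

The map $(t,s)\mapsto u_1(t)+sw_1(t)$ is an immersion at the origin. Hence the $m$-jet of $\phi$ and the $(m-1)$-jet of $\psi$ can be prescribed independently. We obtain any desired change in the first column by solving a linear differential equation for $\phi$, and then any desired change in the second by choosing $\psi$. Thus $\Psi$ is surjective in $\theta$, and the counting principle applies. ∎

## Appendix F. Proof of Proposition 2.7

Throughout, let $L=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$, so that $\langle La,a\rangle=\|a\|^2$.

**Part (a).** Let $\phi$ embed a neighbourhood of $0\in\mathbb R^2$ into $M$. By the implicit function theorem, the equation $D\phi(a)^Tx=La$ has a smooth solution $a(x)$ near $x=0$, with $a(0)=0$. For $f(x)=\phi(a(x))$, differentiation gives
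$$Df=D\phi\,(L-\Sigma)^{-1}D\phi^T,$$
where $\Sigma$ is the Hessian of $a\mapsto\langle x,\phi(a)\rangle$. For small $x$, the matrix $(L-\Sigma)^{-1}$ is nonsymmetric and has positive definite symmetric part. Since $D\phi$ is injective, $f$ is monotone on a small ball around the origin and has nonsymmetric Jacobian there. The field $x\mapsto f(-x)$ has the required properties.

**Part (b).** Choose orthonormal coordinates in which $M$ is, near $q$, the graph $p_n=\varphi(p_1,\dots,p_{n-1})$ of a strictly convex function whose minimum corresponds to $q$. For small $\epsilon>0$,
$$\mathcal C=\{p\mid\varphi(p_1,\dots,p_{n-1})\le p_n\le q_n+\epsilon\}$$
is a compact convex body whose curved boundary lies in $S$. Let $\pi p=(p_1,p_n)$. Since $n\ge3$, every extreme point of a slice $\mathcal C\cap\pi^{-1}(a)$ lies on the graph of $\varphi$, and hence in $S$.

Let $A=\pi^TL\pi$, and define
$$G(x)=\{p\in\mathcal C\mid\langle x-Ap,\,p'-p\rangle\le0\text{ for all }p'\in\mathcal C\}.$$
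This set is nonempty, by Brouwer's theorem applied to $p\mapsto\operatorname{proj}_{\mathcal C}(p+x-Ap)$, and $G$ has a closed graph. Adding the defining inequalities for $p\in G(x)$ and $p'\in G(x')$ gives
$$\langle x-x',p-p'\rangle\ge\|\pi(p-p')\|^2.$$
Thus $G$ is monotone, and $\pi$ takes a single value $a$ on $G(x)$. It follows that $G(x)$ consists of the points of $\mathcal C\cap\pi^{-1}(a)$ that maximize $\langle x-\pi^TLa,\cdot\rangle$ over $\mathcal C$. This is a nonempty face of the slice, so it is compact and convex, and it meets $S$. Hence $F(x)=G(-x)$ is a well-formed nonexpansive system with drifts in $S$.

If $F$ were conservative, then $G$ would contain the subdifferential of a finite convex function. Subdifferentials are maximal monotone, so $G$ would equal it, and $G^{-1}$ would also be a subdifferential. However, on the interior of $\mathcal C$ we have $G^{-1}(p)=\{Ap\}$, and $A$ is not symmetric. Therefore $F$ is not conservative, and by Lemma 3.1, $S$ is not rigid. ∎
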